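\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{threetype}{Three-type lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbf{R}}

\title{\scshape Strict strategy-proofness by subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a strictly strategy-proof mechanism, the truth is always an agent's only
best report. Escudé and Sinander (2020) showed that every weakly
strategy-proof single-unit auction is uniformly close to such a mechanism,
given one-dimensional private values and quasi-linear, strictly
single-crossing, continuous payoffs with bounded and equi-continuous type
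derivatives. I give a short proof that uses no envelope theorem and no
integral: tilt the allocation, then remove the resulting envy between types
with a small subsidy. I also give a self-contained proof of their
characterisation of strict strategy-proofness in this setting, using nothing
deeper than bounded convergence.
\end{abstract}

\section{Introduction}

A mechanism can discourage lying in two ways. A weakly strategy-proof one
ensures that no lie is profitable, and a strictly strategy-proof one that
every lie is costly.

The difference matters in auctions. A loser in a second-price auction gives up
nothing by changing her bid to any other losing bid, and such indifferences
sustain inefficient equilibria. Under strict strategy-proofness, truth-telling
is the only equilibrium.

Escudé and Sinander (2020) proved two results about strict strategy-proofness
for agents with one-dimensional private values and quasi-linear, strictly
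single-crossing payoffs with a bounded type derivative. Their Lemma~1
characterises it by strict monotonicity and the envelope formula. Their
Proposition~1 says that under further continuity assumptions, any weakly
strategy-proof auction can be approximated uniformly by strictly
strategy-proof ones. To prove the latter, they write the old payments as
integrals using the Spence--Mirrlees lemma, obtain new payments from their
Lemma~1, and estimate the difference. This route rests on the envelope theorem
of Milgrom and Segal (2002) and on Lebesgue's fundamental theorem of calculus.

This paper shows that the approximation result needs none of these four
ingredients. In §\ref{sec:env}, I record a two-line fact about the envy among
any three types. In §\ref{sec:subsidy}, I prove the approximation result from
that fact alone. It shows that the old allocation is monotone, that a certain
subsidy is small, and that the subsidy makes every incentive constraint
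strict. The construction also leaves no type of any agent worse off.

The characterisation is proved separately in the appendix, also without citing
an envelope theorem or Lebesgue's fundamental theorem. Both results are proved
under the original hypotheses and keep their original numbers.

\section{Environment}
\label{sec:env}

Each agent $i \in \{1,\dots,n\}$ privately knows her type $t^i \in [0,1]$. If
she receives the outcome $x^i \in [0,1]$ and pays $p^i \in \R$, her payoff is
$g^i(x^i,t^i) - p^i$. Throughout, $g^i$ has a bounded derivative $g^i_2$ with
respect to the type, and $g^i_2(\cdot,t^i)$ is strictly increasing for each
$t^i$ (\emph{strict single-crossing}). A \emph{mechanism} is a map
$(X,P) : [0,1]^n \to [0,1]^n \times \R^n$ from reports to outcomes and
payments.

Incentive constraints concern one agent $i$ and one profile $t^{-i}$ of others'
reports at a time. Once these are fixed, I drop them from the notation, so
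that $X$ and $P$ become real functions on $[0,1]$. Type $t$'s truthful payoff
and her \emph{envy} of type $r$ are then
\[
  U(t) \coloneqq g(X(t),t) - P(t)
  \quad\text{and}\quad
  e(r,t) \coloneqq g(X(r),t) - P(r) - U(t) .
\]
Note that $e(t,t)=0$. The mechanism is \emph{weakly (strictly) strategy-proof}
iff $e(r,t) \leq 0$ ($<0$) for all $i$, $t^{-i}$ and $r \neq t$.

\begin{threetype}
For any mechanism and any $r,s,t \in [0,1]$, the numbers
\[
  e(r,s) + e(s,t) - e(r,t)
  \quad\text{and}\quad
  \bigl( X(s) - X(r) \bigr) (t-s)
\]
have the same sign (positive, zero or negative).
\end{threetype}

\begin{proof}
The payments cancel from the first number, leaving $D(t)-D(s)$, where
$D \coloneqq g(X(s),\cdot) - g(X(r),\cdot)$. By strict single-crossing, $D'$
everywhere has the sign of $X(s)-X(r)$. Apply the mean value theorem.
\end{proof}

With $t=r$, the lemma says that $e(r,s)+e(s,r)$ has the sign of
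$(X(s)-X(r))(r-s)$. Therefore
\begin{equation}
  \text{weak (strict) strategy-proofness makes $X$ weakly (strictly) increasing.}
  \label{eq:mon}
\end{equation}
This is part of the following characterisation. The rest of it is proved in
the appendix, and is not needed for Proposition~\ref{prop:dense}.

\begin{lemma}[Escudé and Sinander]
\label{lem:char}
Strict strategy-proofness holds exactly when, for all $i$ and $t^{-i}$, the
function $X$ is strictly increasing and obeys the envelope formula
\begin{equation}
  U(t) = U(0) + \int_0^t g_2(X(s),s) \dd s
  \quad\text{for all $t \in [0,1]$.}
  \label{eq:env}
\end{equation}
\end{lemma}

\section{A small subsidy buys strictness}
\label{sec:subsidy}

In this section, assume as Escudé and Sinander do that each $g^i(\cdot,0)$ is
continuous and that each family $\{ g^i_2(\cdot,t^i) \}_{t^i \in [0,1]}$ is
equi-continuous. Together, these assumptions say that for any $\eta>0$ there
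is a $\delta>0$ such that, for all $i$ and $t^i$,
\begin{equation}
  |y-x| \leq \delta
  \quad\Longrightarrow\quad
  \begin{cases}
    \, |g^i(y,0) - g^i(x,0)| \leq \eta , \\
    \, |g^i_2(y,t^i) - g^i_2(x,t^i)| \leq \eta .
  \end{cases}
  \label{eq:cont}
\end{equation}
There is one unit for sale, so a mechanism is \emph{feasible} iff
$\sum_i X^i \leq 1$ everywhere.

\begin{proposition}[Escudé and Sinander]
\label{prop:dense}
Under these assumptions, let $(X,P)$ be feasible and weakly strategy-proof,
and let $\eps>0$. Then some feasible and strictly strategy-proof mechanism
$(Y,Q)$ has $|Y^i-X^i| \leq \eps$ and $|Q^i-P^i| \leq \eps$ everywhere, for
every $i$.
\end{proposition}

The idea is that a slight tilt of the allocation creates only slight envy.
Subsidising an envious type may make others envy her, so the subsidies must
accumulate along paths of types. They remain small because a path gains
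nothing by turning back.

\begin{proof}
\emph{The tilt.}
Let $\eta \coloneqq \eps/3$, take a positive $\delta \leq \min\{1,\eps\}$
satisfying \eqref{eq:cont}, and set
\[
  Y^i \coloneqq (1-\delta) X^i + \delta t^i / n .
\]
Then $Y$ is feasible and $|Y^i-X^i| \leq \delta$. By \eqref{eq:mon}, $Y^i$ is
strictly increasing in $t^i$.

Fix $i$ and $t^{-i}$, and let $d(r,t) \coloneqq g(Y(r),t) - g(X(r),t)$. By
\eqref{eq:cont}, $|d(r,0)| \leq \eta$ and $d(r,\cdot)$ is $\eta$-Lipschitz. So
the payment $R(t) \coloneqq P(t) + d(t,t)$ is within $2\eta$ of $P(t)$.
Passing from $(X,P)$ to $(Y,R)$ adds $d(r,t)-d(r,r)$ to type $t$'s payoff from
reporting $r$, and in particular leaves truthful payoffs unchanged. Since envy
in $(X,P)$ is non-positive, the envy $e$ in $(Y,R)$ satisfies
\begin{equation}
  e(r,t) \leq \eta |t-r| .
  \label{eq:small}
\end{equation}

\emph{The subsidy.}
A \emph{path} is a sequence of types $t_0,\dots,t_m$ with $m \geq 0$. Its
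\emph{weight} is $\sum_{k=1}^m e(t_{k-1},t_k)$. Let $S(t)$ be the supremum of
the weights of paths ending at $t$. The one-term path gives $S(t) \geq 0$.

If consecutive terms $r,s,t$ of a path have $(s-r)(t-s) \leq 0$, then deleting
$s$ does not lower the weight, by the three-type lemma and the monotonicity of
$Y$. Finitely many such deletions leave a monotone path, whose weight is at
most $\eta$ by \eqref{eq:small}. Thus $0 \leq S \leq \eta$, and
$Q \coloneqq R - S$ is within $3\eta = \eps$ of $P$.

\emph{Strictness.}
Take $r \neq t$, and let $s$ be their midpoint. Any path ending at $r$ can be
continued to $s$ and then to $t$, so
\[
  S(t) \geq S(r) + e(r,s) + e(s,t) > S(r) + e(r,t) .
\]
The second inequality is the three-type lemma, as $Y$ is strictly increasing.
Type $t$'s envy of $r$ in $(Y,Q)$, which is $e(r,t) + S(r) - S(t)$, is
therefore negative.
\end{proof}

\begin{remark}
Truthful payoffs in $(Y,Q)$ exceed those in $(X,P)$ by $S \geq 0$.
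Participation constraints are thus preserved, even if outside options depend
on types. The proof also makes no use of the boundedness of $g^i_2$.
\end{remark}

\begin{remark}
The proof covers any convex set of feasible outcomes that admits a feasible
rule $Z$ with each $Z^i$ strictly increasing in $t^i$: take
$Y = (1-\delta) X + \delta Z$. This includes the two other cases named by
Escudé and Sinander. If outcomes are unconstrained, keep $Z^i = t^i/n$. If
they must sum to one and $n \geq 2$, use their rule
$Z^i = (t^i+1) / \sum_j (t^j+1)$.%
\footnote{The restriction $n \geq 2$ is necessary in this case: a lone agent
who must receive the good has a constant allocation, so \eqref{eq:mon} rules
out strict strategy-proofness.}
\end{remark}

Their conclusion about the principal's payoff follows at once.

\begin{corollary}[Escudé and Sinander]
Under the hypotheses of Proposition~\ref{prop:dense}, let $\Pi$ be a
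real-valued objective on mechanisms that is continuous in the uniform
topology. Then $\Pi(Y,Q) \geq \Pi(X,P) - \eps$ for some feasible and strictly
strategy-proof $(Y,Q)$.
\end{corollary}

\section{Related literature}

The closest work is Escudé and Sinander (2020), from whom I take the results
and the tilting of the allocation. Mixing in a strictly truthful rule appears
earlier in Bergemann and Morris (2009, §7) and in Fiat, Karlin, Koutsoupias
and Vidali (2012). When $g^i(x,t) = xt$, one can mix the payments too, and
Proposition~\ref{prop:dense} is immediate. That shortcut fails for the general
payoffs considered here.%
\footnote{Let $n=1$ and $g(x,t) = x^2 t$. The mechanism $(0,0)$ is weakly
strategy-proof, and $(t, 2t^3/3)$ is strictly so. But in the mixture
$(\delta t, 2 \delta t^3/3)$, type $t$'s best report is $\delta t$.}

Building payments from a supremum over paths is the method of Rockafellar
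(1966) and Rochet (1987). It is known to implement monotone allocations under
single-crossing (Rochet, 1987; see Tian and Hu, 2024, for an extension beyond
quasi-linearity). Letting paths start anywhere gives the least envy-eliminating
subsidy of the fair-division literature (Aragones, 1995; Halpern and Shah,
2019). The three-type lemma is a restatement of strictly increasing
differences, and the weak form of the inequality that I use at the midpoint is
the `decomposition monotonicity' of Müller, Perea and Wolf (2007). What I add
is that these devices deliver closeness and strictness together, so that
neither the old nor the new payments need ever be computed.

For Lemma~\ref{lem:char}, the saving is smaller, and lies in the tools
required. Integrating the incentive constraints before differentiating is the
idea behind the `outer first-order condition' of Sinander (2022). Liu (2026,
Theorem~3) carries out that calculation by dominated convergence under a
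measurability hypothesis; here, monotonicity supplies the measurability. The
final display of the appendix is standard, and is the one that Escudé and
Sinander use. Apt and Heering (2022) give an elementary treatment of the
payment formula for linear payoffs.

\section*{Appendix: proof of Lemma~\ref{lem:char}}

Fix $i$ and $t^{-i}$, and let $M$ bound $|g_2|$. Envy may be written as
\begin{equation}
  e(r,t) = \bigl[ g(X(r),t) - g(X(r),r) \bigr] - \bigl[ U(t) - U(r) \bigr] .
  \label{eq:envy}
\end{equation}

I first show that $e \leq 0$ implies \eqref{eq:env}. If $e \leq 0$, then $X$
is increasing by \eqref{eq:mon}, and $U$ is continuous since \eqref{eq:envy}
gives $U(r)-U(t) \leq M|t-r|$ for all $r,t$. For $0<r<t<1$ and small
$h \neq 0$, integrating \eqref{eq:envy} yields%
\footnote{The integrands are measurable. Indeed, $g(x,s)-g(x,0)$ is increasing
in $x$ and $M$-Lipschitz in $s$, so
$F_h(s) \coloneqq g(X(s),s+h) - g(X(s),0) + Ms$ is increasing in $s$. The
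difference quotient in the display is $(F_h-F_0)/h$.}
\begin{multline*}
  \frac{1}{h} \int_r^t e(s,s+h) \dd s
  = \int_r^t \frac{ g(X(s),s+h) - g(X(s),s) }{h} \dd s \\
  - \frac{1}{h} \int_t^{t+h} U + \frac{1}{h} \int_r^{r+h} U .
\end{multline*}
The difference quotient is bounded by $M$. By bounded convergence and the
continuity of $U$, the right-hand side tends to
$\int_r^t g_2(X(s),s) \dd s - U(t) + U(r)$ as $h \to 0$. The left-hand side is
non-positive for $h>0$ and non-negative for $h<0$, so this limit is zero.
Continuity extends the equality to $r=0$ and $t=1$, which gives
\eqref{eq:env}.%
\footnote{Escudé and Sinander note that boundedness of $g_2$ can be relaxed to
absolute continuity of each $g(x,\cdot)$ with an integrable bound. The
argument covers this too. By single-crossing, $|g_2(x,\cdot)|$ is at most the
integrable function $b \coloneqq |g_2(0,\cdot)| + |g_2(1,\cdot)|$. Replace
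$M|t-r|$ by $|\int_r^t b|$, and $Ms$ by $\int_0^{s+h} b$. The difference
quotients are bounded by the averages $\int_0^1 b(s+uh) \dd u$ of translates
of $b$, so they are uniformly integrable, and Vitali's convergence theorem
takes the place of bounded convergence.}

Together with \eqref{eq:mon}, this proves that both conditions in the lemma
are necessary.

Conversely, let $X$ be strictly increasing and let \eqref{eq:env} hold. A
constant mechanism has zero envy, so the implication just proved shows that
$g(x,t) - g(x,r) = \int_r^t g_2(x,s) \dd s$ for every $x$. Substituting this
and \eqref{eq:env} into \eqref{eq:envy} gives
\[
  e(r,t) = \int_r^t \bigl[ g_2(X(r),s) - g_2(X(s),s) \bigr] \dd s .
\]
The integrand has the sign of $r-s$, so $e(r,t)<0$ whenever $r \neq t$. \qed

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}

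\item Apt, K. R., \& Heering, J. (2022). Characterization of incentive
compatible single-parameter mechanisms revisited. \emph{Journal of Mechanism
and Institution Design}. doi:10.22574/jmid.2022.12.004.

\item Aragones, E. (1995). A derivation of the money Rawlsian solution.
\emph{Social Choice and Welfare}, 12(3), 267--276.

\item Bergemann, D., \& Morris, S. (2009). Robust implementation in direct
mechanisms. \emph{Review of Economic Studies}, 76(4), 1175--1204.

\item Escudé, M., \& Sinander, L. (2020). Strictly strategy-proof auctions.
\emph{Mathematical Social Sciences}, 107, 13--16.

\item Fiat, A., Karlin, A. R., Koutsoupias, E., \& Vidali, A. (2012).
Approaching utopia: Strong truthfulness and externality-resistant mechanisms.
arXiv:1208.3939.

\item Halpern, D., \& Shah, N. (2019). Fair division with subsidy. In
\emph{Proceedings of the 12th International Symposium on Algorithmic Game
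Theory} (pp.~374--389).

\item Liu, S. L. (2026). A comment on `The converse envelope theorem'.
arXiv:2612.06463.

\item Milgrom, P., \& Segal, I. (2002). Envelope theorems for arbitrary choice
sets. \emph{Econometrica}, 70(2), 583--601.

\item Müller, R., Perea, A., \& Wolf, S. (2007). Weak monotonicity and
Bayes--Nash incentive compatibility. \emph{Games and Economic Behavior},
61(2), 344--358.

\item Rochet, J.-C. (1987). A necessary and sufficient condition for
rationalizability in a quasi-linear context. \emph{Journal of Mathematical
Economics}, 16(2), 191--200.

\item Rockafellar, R. T. (1966). Characterization of the subdifferentials of
convex functions. \emph{Pacific Journal of Mathematics}, 17(3), 497--510.

\item Sinander, L. (2022). The converse envelope theorem. \emph{Econometrica},
90(6), 2795--2819.

\item Tian, J., \& Hu, J. (2024). (Strong) implementability with transfer.
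Working paper.

\end{list}

\end{document}
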